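\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\bS{\mathbb{S}}
\def\bw{{\bf w}} \def\bx{{\bf x}} \def\bz{{\bf z}} \def\bg{{\bf g}}
\def\bd{{\bf d}} \def\be{{\bf e}} \def\bv{{\bf v}} \def\bc{{\bf c}}
\def\bh{{\bf h}} \def\bo{{\bf o}} \def\bu{{\bf u}} \def\br{{\bf r}}
\def\bp{{\bf p}} \def\one{{\bf 1}}
\def\bxi{{\boldsymbol\xi}}
\def\ox{\overline{\bx}}
\def\supp{{\rm supp}}

\title{Sparse SVM with Hard-Margin Loss:\\ the Complexity of Local Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

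\begin{document}
\maketitle

\begin{abstract}
Fast solvers for the sparse support vector machine with hard-margin loss seek a P-stationary point, which is a fixed point of two thresholding maps with prescribed stepsizes. Zhang, Xiu and Qi identified these points with local minimizers and, under a row-rank assumption, gave a method that converges to one at a linear rate. We determine the complexity of this local problem. Under their assumption, finding a P-stationary point that is no worse than a given point is PLS-complete for small prescribed stepsizes. Hardness holds for the stepsizes of their method, and also when these are reduced by a factor exponential in the dimension. The proof gives a result on hard thresholding in general: finding \emph{any} of its fixed points, with stepsize at most the inverse Lipschitz constant, is PLS-complete for smooth, strongly convex, piecewise quadratic functions. In contrast, under the same rank assumption a local minimizer no worse than a given point can be found in polynomial time. Without the assumption, the identification fails: a unique global minimizer need not be P-stationary, and recognizing a local minimizer is coNP-complete.
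\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We study the sparse support vector machine with hard-margin loss (SSVM-HM):
\begin{equation}\label{P}
 \min_{\bw\in\bS}\ f(\bw):=\frac12\|\bw\|^2+\lambda J(A\bw+\one),\qquad
 \bS:=\{\bw\in\R^n:\|\bw\|_0\le s\}.
\end{equation}
Here $\lambda>0$, $1\le s\le n$, and $J$ counts the positive entries of a vector. Each row of $A\in\R^{m\times n}$ is a sample multiplied by minus its label, so $J(A\bw+\one)$ is the number of margin errors. An intercept is modeled by a constant feature. As in the analysis of Zhang, Xiu and Qi \cite{ZXQ}, we allow $A$ to be any matrix.

Since \eqref{P} is NP-hard, the authors of \cite{ZXQ} aim at a local solution. They define P-stationary points through two stepsizes $\alpha$ and $\beta$, and state that these points are exactly the local minimizers. They then design an inexact proximal augmented Lagrangian method (iPAL). It converges linearly to a P-stationary point if every $\lfloor s/2\rfloor$ columns of $A$ have full row rank.

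The premise of this approach is that local solutions are much easier to obtain than global ones. A linear rate does not establish that premise, because it applies only after an unspecified number of iterations. We ask whether the local problem can be solved in polynomial time by any method. The answer depends on whether the stepsizes are fixed in advance.

\subsection{Related work}

We group the relevant papers under three headings.

\medskip\noindent
{\bf (A) Thresholding and stationarity.}
Beck and Eldar \cite{BE} introduced $L$-stationary points for minimizing a smooth function over $\bS$. These are the fixed points of iterative hard thresholding \cite{BD} with stepsize $1/L$. They are the target of hard thresholding pursuit \cite{Foucart} and its Newton variants \cite{NHTP}, and related conditions are used in sparse classification \cite{DHM}. For the hard-margin loss, the corresponding proximal condition was developed in \cite{Wang}. When there is no cardinality constraint, local minimizers coincide with KKT points \cite[Proposition 5]{Dual}. The P-stationarity of \cite{ZXQ} combines the two conditions.

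\medskip\noindent
{\bf (B) Lagrangian methods and multipliers.}
The convergence analysis of iPAL follows the framework of \cite{BST}. For a feasible set with several branches, having a multiplier on each branch is weaker than having one multiplier for all of them. This distinction is classical for complementarity constraints \cite{SS}; see \cite{BM} for recent Lagrangian methods directed at B-stationarity under cardinality constraints. Section~\ref{S3} shows that the distinction also arises in \eqref{P}.

\medskip\noindent
{\bf (C) Complexity of local solutions.}
For nonconvex quadratic programs it is NP-hard to recognize a local minimizer \cite{MK} and to find one \cite{AZ}. Recognition for piecewise affine functions is treated in \cite{Ye}. The class PLS of local search problems was introduced in \cite{JPY}, and locally maximal cuts were shown to be complete for it in \cite{SY}. Finding approximate stationary points of smooth nonconvex functions is complete for PPAD$\,\cap\,$PLS on a box \cite{FGHS} and for PLS without constraints \cite{HZ}. Our Theorem~\ref{T-IHT} concerns strongly convex objectives, for which sparse local minimizers are easy to find. We know of no earlier PLS-completeness result for $L$-stationary points.

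\subsection{Main contributions}

The origin is always a local minimizer of \eqref{P}. We therefore consider \emph{descent}: given $\bw^0\in\bS$, find a local solution $\bw$ with $f(\bw)\le f(\bw^0)$. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\caption{Complexity of local solutions of \eqref{P}. The last entry is for the admissible stepsizes \eqref{adm}.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\hline
Task & Arbitrary data & Rank assumption of \cite{ZXQ}\\ \hline
Recognize a P-stationary point & polynomial & polynomial\\
Recognize a local minimizer & coNP-complete & polynomial\\
Descend to a local minimizer & NP-hard & polynomial\\
Descend to a P-stationary point, given $\alpha,\beta$ & may be impossible & PLS-complete\\ \hline
\end{tabular}
\end{table}

\noindent
{\bf (i) Prescribed stepsizes make the problem PLS-complete.}
Our main result is the last entry of the table (Theorem~\ref{T-Main}). It implies that computing the limit of iPAL is PLS-hard on instances that satisfy the hypotheses of its convergence theorem. The central step is that finding any $L$-stationary point of a ridge-regularized sum of squared hinge functions is PLS-complete (Theorem~\ref{T-IHT}). Both results survive a reduction of the natural stepsize by the factor $2^{n^\kappa}$, for any fixed $\kappa$.

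\medskip\noindent
{\bf (ii) Finite descent methods.}
Under the rank assumption, an elimination method descends to an exact local minimizer by solving at most $n^2$ convex quadratic programs (Theorem~\ref{T-Elim}). Prescribed admissible stepsizes can be handled in time polynomial in the input length and a condition number (Theorem~\ref{T-Exch}). Thus ill-conditioning is necessary for the hardness of \eqref{P} in (i), unless PLS is solvable in polynomial time.

\medskip\noindent
{\bf (iii) Local minimizers need not be P-stationary.}
The implication ``local minimizer $\Rightarrow$ P-stationary point'' in \cite[Theorem 4]{ZXQ} fails on a data set with four samples. We prove it under the rank assumption. For arbitrary data, no efficiently checkable multiplier system can characterize local minimizers unless ${\rm NP}={\rm coNP}$ (Theorem~\ref{T-coNP}).

\subsection{Organization}

Section~\ref{S2} collects the definitions and a basic exchange lemma. Section~\ref{S3} treats the recognition of local minimizers. Section~\ref{S4} gives the finite methods, and Section~\ref{S5} the completeness results. The proofs are in the Appendix.

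%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean or spectral, $\be_i$ is a unit coordinate vector, and $|\bw|_{(s)}$ is the $s$th largest absolute entry of $\bw$. The subspace of vectors supported in $T$ is $\R^T$. We abbreviate $T\cup\{j\}$ and $T\setminus\{i\}$ by $T+j$ and $T-i$. Throughout, $C:=-A$, so $C\bw$ is the vector of margins, and $C_T$ consists of the columns indexed by $T$.

By \cite[Lemmas 1 and 2]{ZXQ}, the fixed-point definition of P-stationarity has the following explicit form.

\begin{definition}
Let $\bw\in\bS$ and $\bxi=\one-C\bw$. We call $\bw$ \emph{$(\alpha,\beta)$-stationary} if there is $\bz\in\R^m$ such that, with $\bg=C^\top\bz$,
\begin{gather}
 g_j=w_j\ \text{ if } w_j\ne0,\qquad \alpha|g_j|\le|\bw|_{(s)}\ \text{ if } w_j=0,\label{st1}\\
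 0\le z_i\le\sqrt{2\lambda/\beta},\qquad z_i\xi_i=0,\qquad \xi_i\notin\big(0,\sqrt{2\beta\lambda}\big)\qquad(i\in[m]).\label{st2}
\end{gather}
It is \emph{P-stationary} if it is $(\alpha,\beta)$-stationary for some $\alpha,\beta>0$.
\end{definition}

Both conditions become weaker as the stepsizes decrease.

\subsection{Restricted problems and the rank assumption}

For $U\subseteq[n]$ and $I\subseteq[m]$, define
\begin{equation}\label{QP}
 V(U,I):=\min\Big\{\tfrac12\|\bw\|^2:\ \bw\in\R^U,\ (C\bw)_I\ge\one\Big\},\qquad
 \Phi(U,I):=V(U,I)+\lambda(m-|I|).
\end{equation}
If this quadratic program (QP) is feasible, it has a unique solution $\bw(U,I)$, and $f(\bw(U,I))\le\Phi(U,I)$. A feasible $\bw$ is the solution exactly when some $\bz\ge0$, supported on the active constraints in $I$, satisfies $\bw_U=(C^\top\bz)_U$. In that case
\begin{equation}\label{mass}
 \langle\bz,\one\rangle=\langle\bz,C\bw\rangle=\|\bw\|^2 .
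\end{equation}

The following is the assumption under which iPAL is proved to converge.

\begin{assumption}[{\cite[Assumption 1]{ZXQ}}]\label{A1}
$\gamma^2:=\min\{\lambda_{\min}(C_TC_T^\top):|T|=\lfloor s/2\rfloor\}>0$.
\end{assumption}

Under it, we define the condition number $L:=1+\|A\|^2/\gamma^2$. We call the stepsizes \emph{admissible} if
\begin{equation}\label{adm}
 0<\alpha\le\frac1{2L},\qquad 0<\beta\le\frac{\gamma^2}{2}.
\end{equation}
The stepsizes in the theory of \cite{ZXQ} are admissible. Indeed, its penalty parameter $\rho$ and proximal weight $\mu$ satisfy $\rho\ge8(\mu+2)^2/(\mu\gamma^2)\ge64/\gamma^2$, and both stepsizes are below $1/(\rho\max\{1,\|A\|^2\})$.

\begin{lemma}[Exchange inequalities]\label{L-Ex}
Let Assumption~\ref{A1} hold and $|U|\ge s$. Let $\bw=\bw(U,I)$ have multiplier $\bz$, and put $\bg=C^\top\bz$ and $\bxi=\one-C\bw$.
\begin{itemize}
\item[(i)] If $i\in U$ and $j\notin U$, then $V(U-i+j,I)\le V(U,I)+\frac L2\big(w_i^2-g_j^2/L^2\big)$.
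\item[(ii)] If $\xi_i>0$, then $V(U,I+i)\le V(U,I)+\xi_i^2/(2\gamma^2)$.
\item[(iii)] If $i\in I$, then $V(U,I-i)\le V(U,I)-\gamma^2z_i^2/2$.
\end{itemize}
\end{lemma}

\subsection{Polynomial local search}

All inputs are rational and written in binary. Convex QPs can then be solved exactly in polynomial time \cite{KTK}.

A problem in PLS \cite{JPY} has solutions of polynomial length. In polynomial time one can recognize a solution, produce an initial one, evaluate its cost, and find a better neighbor if there is one. The task is to find a solution with no better neighbor. A PLS-complete problem has a polynomial-time algorithm only if every problem in PLS does. We treat Assumption~\ref{A1} and \eqref{adm} as promises. Completeness then means that the problem reduces to one in PLS, and that every problem in PLS reduces to it through instances that keep the promises.

We reduce from {\sc LocalMaxCut}. Given a graph with positive integer edge weights, it asks for a cut whose weight cannot be increased by moving one vertex. This problem is PLS-complete \cite{SY}.

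%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stationarity and Recognition of Local Minimizers}\label{S3}

\begin{proposition}[Local minimizers and P-stationary points]\label{P-Char}
Let $\bw^*\in\bS$ and $I^*=\{i:(C\bw^*)_i\ge1\}$.
\begin{itemize}
\item[(i)] $\bw^*$ is a local minimizer of \eqref{P} if and only if $\bw^*=\bw(T,I^*)$ for every $T\supseteq\supp(\bw^*)$ with $|T|=s$.
\item[(ii)] P-stationarity of $\bw^*$ can be decided by linear programming, and it implies local minimality.
\item[(iii)] Under Assumption~\ref{A1}, every local minimizer is P-stationary.
\end{itemize}
\end{proposition}

Part (iii) is false for general data.

\begin{example}\label{Ex}
Take the positive samples $(1,1,0)$ and $(1,0,1)$, and let their negatives be the negative samples. With an intercept as the last coordinate,
\[
 C=\begin{pmatrix}1&1&0&1\\1&0&1&1\\1&1&0&-1\\1&0&1&-1\end{pmatrix}.
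\]
Let $s=2$ and $\lambda=1$. A point without margin errors satisfies $w_1+w_2\ge1$ and $w_1+w_3\ge1$. If it is $2$-sparse, then $w_1\ge1$ or $w_2,w_3\ge1$. Hence $\be_1$, with value $1/2$, is the unique global minimizer. P-stationarity would require $C^\top\bz=\be_1$. The second and third of these equations give $\sum_iz_i=0$, whereas the first gives $\sum_iz_i=1$.
\end{example}

\begin{remark}
The proof of \cite[Theorem 4]{ZXQ} uses the same multiplier for all the sets $T$ in Proposition~\ref{P-Char}(i). In Example~\ref{Ex} no such multiplier exists. The other implication of that theorem is unaffected, and so is the convergence analysis of iPAL.
\end{remark}

The next result shows that a different multiplier condition cannot close the gap.

\begin{theorem}[Arbitrary data]\label{T-coNP}
Deciding whether a given point is a local minimizer of \eqref{P} is coNP-complete. Finding a local minimizer $\bw$ with $f(\bw)\le f(\bw^0)$, for a given $\bw^0\in\bS$, is NP-hard. Both statements hold for $\lambda=1$ and for data in $\{-1,0,1\}$ with balanced classes and an intercept.
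\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Finite Descent Methods}\label{S4}

\subsection{Descent to a local minimizer}

A solution of \eqref{QP} with exactly $s$ nonzero entries is P-stationary. The difficulty is to reach that count, since adding or deleting one feature can make several other coefficients vanish. Algorithm~\ref{Alg1} modifies classical backward elimination \cite{CB}. It protects a small set $S$ that certifies descent, and it replaces $S$ whenever a deletion overshoots.

\begin{algorithm}[H]
\caption{(Protected backward elimination)}\label{Alg1}
\begin{algorithmic}
\STATE {\bf Initialization:} $I=\{i:(C\bw^0)_i\ge1\}$, $S=\supp(\bw^0)$, $U=[n]$.
\WHILE{$\|\bw(U,I)\|_0>s$}
\STATE {\bf 1. Selection step:} choose $j\in U\setminus S$ minimizing $V(U-j,I)$.
\STATE {\bf 2. Update step:} if $\|\bw(U-j,I)\|_0\ge s$, set $U\leftarrow U-j$. Otherwise set $S\leftarrow\supp(\bw(U-j,I))$.
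\ENDWHILE
\STATE Return $\bw(U,I)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial-time descent]\label{T-Elim}
Under Assumption~\ref{A1}, Algorithm~\ref{Alg1} runs in polynomial time and solves at most $n^2$ distinct QPs. Its output $\bw$ is a P-stationary local minimizer with $f(\bw)\le f(\bw^0)$.
\end{theorem}

\subsection{Descent with prescribed stepsizes}

Algorithm~\ref{Alg1} gives no useful control over the stepsizes for which its output is stationary. The next method takes them as input.

\begin{algorithm}[H]
\caption{(Exchange method)}\label{Alg2}
\begin{algorithmic}
\STATE {\bf Initialization:} if $f(\bw^0)>\lambda m$, replace $\bw^0$ by $0$. Take $T\supseteq\supp(\bw^0)$ with $|T|=s$, and $I=\{i:(C\bw^0)_i\ge1\}$.
\LOOP
\STATE Compute $\bw=\bw(T,I)$ with its $\bz,\bg,\bxi$, and perform the first step that applies.
\STATE {\bf 1. Sample step:} add to $I$ an index with $0<\xi_i<\sqrt{2\beta\lambda}$, or remove one with $z_i>\sqrt{2\lambda/\beta}$.
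\STATE {\bf 2. Feature step:} if $\alpha\max_{j\notin T}|g_j|>\min_{i\in T}|w_i|$, set $T\leftarrow T-i+j$ for indices attaining these extrema.
\STATE {\bf 3. Termination:} return $\bw$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Dependence on conditioning]\label{T-Exch}
Let Assumption~\ref{A1} hold and let $\alpha,\beta$ be admissible. Every sample or feature step of Algorithm~\ref{Alg2} strictly decreases $\Phi(T,I)$. The method returns an $(\alpha,\beta)$-stationary point $\bw$ with $f(\bw)\le f(\bw^0)$. It takes at most $2m$ sample steps and $L\cdot{\rm poly}(\ell)$ feature steps, where $\ell$ is the input length.
\end{theorem}

Only the number of feature steps depends on $L$. Without the cardinality constraint, even the rank assumption can be dropped.

\begin{proposition}[No cardinality constraint]\label{P-Dense}
Let $s=n$, let $A$ be arbitrary, and let $\alpha>0$ and $0<\beta\le1/(50\lambda m^2)$. An $(\alpha,\beta)$-stationary point with $f(\bw)\le f(\bw^0)$ can be found by solving at most $m+1$ QPs.
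\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PLS-Completeness for Prescribed Stepsizes}\label{S5}

We now show that the factor $L$ in Theorem~\ref{T-Exch} cannot be replaced by a power of $\log L$, by any algorithm, unless PLS is solvable in polynomial time.

\subsection{Fixed points of hard thresholding}

Consider the smooth, strongly convex function
\begin{equation}\label{psi}
 \psi(\bx)=\frac\nu2\|\bx\|^2+\frac12\sum_{r=1}^M\omega_r\big(c_r-\langle\bd_r,\bx\rangle\big)_+^2,\qquad \nu,\omega_r>0 .
\end{equation}
Its gradient is Lipschitz with constant $L_\psi:=\nu+\sum_r\omega_r\|\bd_r\|^2$. For a sparsity level $s$, we call $\bx$ a \emph{$\theta$-fixed point with tolerance $\delta$} if $\bx\in\R^T$ for some $T$ with $|T|=s$ and
\begin{equation}\label{fp}
 \|\nabla_T\psi(\bx)\|\le\delta,\qquad \theta|\partial_j\psi(\bx)|\le|x_i|+\delta\quad(i\in T,\ j\notin T).
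\end{equation}
For $\delta=0$ we simply say \emph{$\theta$-fixed point}. This is the condition $\bx\in{\rm Proj}_{\bS}(\bx-\theta\nabla\psi(\bx))$ of \cite{BE}.

\begin{theorem}[Hard-thresholding fixed points]\label{T-IHT}
Given a function \eqref{psi} on $\R^n$, a sparsity level, and $0<\theta\le1/L_\psi$, finding a $\theta$-fixed point is PLS-complete. For each fixed integer $\kappa\ge1$, the problem is PLS-hard for every choice of $\theta\in[2^{-n^\kappa}/L_\psi,\,1/L_\psi]$, even if tolerance $\nu$ is allowed.
\end{theorem}

This theorem involves no starting point and no descent requirement.

\begin{remark}[Idea of the proof]
With a tiny stepsize, \eqref{fp} is a very weak condition. A restricted minimizer violates it only if one of its coordinates is far smaller than some partial derivative outside the support. The reduction must produce this imbalance on \emph{every} support that does not encode a locally maximal cut.

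We use two coordinates for each vertex and allow one spare coordinate. A penalized linear program keeps the spare coordinate very close to zero. We then add terms that we call \emph{sensors}. When moving a vertex improves the cut, its sensor has a comparatively large derivative in the missing coordinate. The sensor vanishes once that coordinate has moved a short distance, so it has almost no effect on the objective or on the other coordinates.
\end{remark}

\subsection{P-stationary points of SSVM-HM}

\begin{theorem}[Main theorem]\label{T-Main}
Under Assumption~\ref{A1}, the following problem is PLS-complete: given $\bw^0\in\bS$ and admissible $\alpha,\beta$, find an $(\alpha,\beta)$-stationary point $\bw$ with $f(\bw)\le f(\bw^0)$.

More precisely, fix an integer $\kappa\ge1$. From a weighted graph one can construct in polynomial time a pair $(A,s)$ satisfying Assumption~\ref{A1}, a point $\bw^0\in\bS$ with $C\bw^0=\one$, and a number $\overline f>f(\bw^0)$, with the following property. For all
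\[
 \lambda\ge1,\qquad \beta>0,\qquad \alpha\ge2^{-n^\kappa}/L,
\]
every $(\alpha,\beta)$-stationary point with $f(\bw)<\overline f$ gives a locally maximal cut by scaling and rounding its coordinates.
\end{theorem}

The instances have no intercept column. Although iPAL is not monotone in $f$, the gap between $f(\bw^0)$ and $\overline f$ is large enough to cover it.

\begin{corollary}[The limit of iPAL]\label{C-iPAL}
On the instances of Theorem~\ref{T-Main}, with $\lambda\ge1$, start iPAL at $(\bw^0,\bxi^0,\bz^0)=(\bw^0,0,0)$. Use the parameter setup of \cite[Section 4.2]{ZXQ} and a stepsize $\alpha\ge2^{-n^\kappa}/L$. Then the limit of any generated sequence gives a locally maximal cut. In particular, computing this limit is PLS-hard.
\end{corollary}

\begin{remark}
Some lower bound on the stepsize is needed, since the output of Algorithm~\ref{Alg1} is stationary for stepsizes of polynomial bit length. The same is true for \eqref{psi}: the proof of Theorem~\ref{T-Elim} applies with inequality \eqref{swap} below in place of Lemma~\ref{L-Ex}(i). Thus it is easy to find a point that is stationary for \emph{some} stepsize, and PLS-complete to find one for a \emph{given} stepsize.
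\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Under the rank assumption of \cite{ZXQ}, descent to a local minimizer of SSVM-HM takes polynomial time, while descent to a P-stationary point with given admissible stepsizes is PLS-complete. Without the assumption, even recognizing a local minimizer is coNP-complete. The difficulty comes from the cardinality constraint rather than from the discontinuous loss.

These are worst-case statements. The instances of Theorem~\ref{T-Main} are severely ill-conditioned, and Theorem~\ref{T-Exch} shows that well-conditioned instances are tractable. Our sensors rely on the one-sided form of margin constraints. We do not know whether Theorem~\ref{T-IHT} holds for sparse least squares.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{L-Ex}}

Since $\bw_U=\bg_U$ and $\bw\in\R^U$, every $\bd\in\R^n$ satisfies
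\begin{equation}\label{id}
 \tfrac12\|\bw+\bd\|^2-\tfrac12\|\bw\|^2=\langle\bz,C\bd\rangle-\sum_{k\notin U}g_kd_k+\tfrac12\|\bd\|^2 .
\end{equation}
If $|W|\ge s-1$, then $|W|\ge\lfloor s/2\rfloor$. So each $\bu\in\R^m$ equals $C\bd$ for some $\bd\in\R^W$ with $\|\bd\|\le\|\bu\|/\gamma$.

(i) Put $\bd'=-w_i\be_i+t\be_j$ with $t=g_j/L$. Choose $\bd''\in\R^{U-i}$ with $C\bd''=-C\bd'$ and $\|\bd''\|\le\|A\|\|\bd'\|/\gamma$. Then $\bd=\bd'+\bd''$ satisfies $C\bd=0$ and $\|\bd\|^2\le L(w_i^2+t^2)$. The point $\bw+\bd$ is feasible for $(U-i+j,I)$. The right side of \eqref{id} is at most $-tg_j+\frac L2(w_i^2+t^2)$, which is the claimed bound.

(ii) Here $z_i=0$. Apply \eqref{id} with $\bd\in\R^U$ chosen as above for $\bu=\xi_i\be_i$.

(iii) Do the same with $\bu=-\gamma^2z_i\be_i$. \hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs on Recognition of Local Minimizers}

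\noindent{\bf Proof of Proposition~\ref{P-Char}.}
(i) Suppose $\bw(T,I^*)\ne\bw^*$ for one of the sets $T$. Moving from $\bw^*$ toward $\bw(T,I^*)$ stays in $\bS$, lowers the norm, and creates no new margin error. So $\bw^*$ is not a local minimizer.

Conversely, let $\bw\in\bS$ be close to $\bw^*$. Its support contains that of $\bw^*$, and it has all the margin errors of $\bw^*$. If it has another error, the cost $\lambda$ exceeds the change in the norm term. Otherwise it is feasible for some $(T,I^*)$, and $\|\bw\|\ge\|\bw^*\|$. In both cases $f(\bw)\ge f(\bw^*)$.

(ii) Let $W=\supp(\bw^*)$ if $\|\bw^*\|_0=s$, and $W=[n]$ otherwise. Letting $\alpha,\beta$ be small in \eqref{st1}--\eqref{st2} shows that P-stationarity is equivalent to solvability of the linear system
\begin{equation}\label{lin}
 \bz\ge0,\qquad z_i=0\ \text{ if }(C\bw^*)_i\ne1,\qquad (C^\top\bz)_W=\bw^*_W .
\end{equation}
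A solution is a multiplier for every problem $(T,I^*)$ in (i).

(iii) Take one set $T$ from (i), with multiplier $\bz$. If $\|\bw^*\|_0=s$, then \eqref{lin} holds. Otherwise $w_i^*=0$ for some $i\in T$. If $(C^\top\bz)_j\ne0$ for some $j\notin T$, Lemma~\ref{L-Ex}(i) gives $V(T-i+j,I^*)<V(T,I^*)$. This contradicts (i), so \eqref{lin} holds again. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem~\ref{T-coNP}.}
A set $T$ that violates Proposition~\ref{P-Char}(i) can be checked by solving one QP. Hence recognition is in coNP.

For hardness we use the NP-complete problem {\sc SetCover} \cite{Karp}. Let $Z$ be the incidence matrix, with rows for elements and columns for sets, and let $k\ge1$ be the budget, at most the number of sets. Put
\[
 C=\begin{pmatrix}\one&Z&\one\\ \one&Z&-\one\end{pmatrix},\qquad s=k+1,\qquad\lambda=1,\qquad \bw^0=\be_1 .
\]
The last column is the intercept for balanced labels, and $f(\bw^0)=1/2$.

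Suppose $\bd$ is the indicator vector of a cover with at most $k$ sets. Then $(1-t,t\bd,0)\in\bS$ has no margin errors, and its squared norm is at most $(1-t)^2+kt^2<1$ for small $t>0$. So $\bw^0$ is not a local minimizer.

Suppose there is no such cover, and let $\bw=(w_1,\bd,b)\in\bS$ satisfy $f(\bw)\le1/2$. It has no errors, so $w_1\one+Z\bd\ge\one$. If $\|\bd\|_0=k+1$, then $w_1=0$ and $\supp(\bd)$ is a minimal cover. Each of its sets covers an element that the others miss, so each nonzero $d_j$ is at least $1$. This contradicts $\|\bw\|\le1$. Hence $\|\bd\|_0\le k$, some element is uncovered, and $w_1\ge1$. It follows that $\bw=\bw^0$, so $\bw^0$ is the unique global minimizer.

This proves coNP-hardness. A descent algorithm returns $\bw^0$ exactly when there is no cover of size at most $k$, which proves the second statement. \hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
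\section{Proofs on the Finite Descent Methods}

\noindent{\bf Proof of Theorem~\ref{T-Elim}.}
We suppress the fixed set $I$. The algorithm maintains
\[
 S\subseteq U,\qquad |S|\le s,\qquad V(S)\le\tfrac12\|\bw^0\|^2 .
\]
Indeed, a replacement $S'$ has $V(S')=V(U-j)\le V(S)$, because $S\subseteq U-j$. Inside the loop $|U|>s$, so $U\setminus S$ is not empty.

Consider an iteration that replaces $S$ by $S'$, and let $\bz$ be the multiplier of $\bw(U-j)$. The supports of $\bw(U-j)$ and $\bw(U)$ have different sizes. Therefore $(C^\top\bz)_j\ne0$, since otherwise $\bw(U-j)$ would be optimal for $U$. As $|S'|<s\le|U-j|$, there is $i\in U-j$ outside $S'$. Lemma~\ref{L-Ex}(i), applied to $U-j$, gives
\[
 V(U-i)<V(U-j).
\]
So the next selection step has a strictly smaller value, and no index is selected twice while $U$ is unchanged. Each $U$ therefore accounts for at most $|U|$ iterations and $|U|$ new QPs. Since $n\ge s\ge2$, the total number of QPs is at most $1+n(n+1)/2\le n^2$.

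At termination, either $U=[n]$ and $\|\bw(U)\|_0\le s$, or $\|\bw(U)\|_0=s$. In both cases the multiplier of $\bw(U)$ solves \eqref{lin}. Finally, $V(U)\le V(S)$ gives $f(\bw(U))\le f(\bw^0)$. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem~\ref{T-Exch}.}
Initially $\Phi\le\min\{f(\bw^0),\lambda m\}$. By Lemma~\ref{L-Ex} and $\beta\le\gamma^2/2$, adding a sample raises $V$ by less than $\lambda/2$, and removing one lowers $V$ by more than $2\lambda$. Each sample step thus lowers $\Phi$ by more than $\lambda/2$.

In a feature step $|w_i|<|g_j|/(2L)$, so $V$ decreases by at least $3g_j^2/(8L)>0$. Hence $\Phi$ always decreases, and there are at most $2m$ sample steps.

Every $\bw'$ with $(C\bw')_I\ge\one$ satisfies, by \eqref{mass},
\[
 \tfrac12\|\bw'\|^2\ge\langle\bg,\bw'\rangle-\tfrac12\|\bg\|^2\ge\langle\bz,\one\rangle-\tfrac12\|\bg\|^2=V(T,I)-\tfrac12\sum_{k\notin T}g_k^2 .
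\]
So the gap $V(T,I)-V([n],I)$ is at most $ng_j^2/2$, and a feature step multiplies it by at most $1-3/(4nL)$. The gap is a rational number of polynomial bit length. It is therefore zero or lies between $2^{-{\rm poly}(\ell)}$ and $2^{{\rm poly}(\ell)}$. Consequently there are at most $L\cdot{\rm poly}(\ell)$ consecutive feature steps.

When no step applies, \eqref{st1} and \eqref{st2} hold, and $f(\bw)\le\Phi(T,I)\le f(\bw^0)$. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Proposition~\ref{P-Dense}.}
Run Algorithm~\ref{Alg2} with $T=[n]$, and put $t=\sqrt{2\beta\lambda}\le1/(5m)$. While $\Phi\le\lambda m$, identity \eqref{mass} gives $z_i\le2\lambda m\le\sqrt{2\lambda/\beta}$, so no sample is removed. If $0<\xi_i<t$, then $\bw/(1-t)$ is feasible for $I+i$. Since $(1-t)^{-2}-1\le3t$, adding $i$ raises $V$ by at most $3t\lambda m<\lambda$. Thus $\Phi$ decreases, and $I$ grows at most $m$ times. \hfill$\blacksquare$

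%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{T-IHT}}

We prove a more flexible statement, which is also used for Theorem~\ref{T-Main}. It matters that $K$ below is chosen before $\theta$.

\begin{proposition}\label{P-Core}
From an instance of {\sc LocalMaxCut} one can compute integers $n_0,s_0,M,K$ in polynomial time, with the following property. Given also a positive integer $1/\theta$, one can compute in polynomial time rational $\varepsilon\in(0,1/4]$, $c_r$ and $\bd_r\in\R^{n_0}$, $r\in[M]$, with $\bc\ne0$ and $\sum_r\|\bd_r\|^2\le K$. For $\nu=\varepsilon^2$, sparsity level $s_0$, and any weights $\omega_r\in[1,4]$, every $\theta$-fixed point of \eqref{psi} with tolerance $\nu$ rounds to a locally maximal cut.
\end{proposition}

The proof has four parts.
\begin{itemize}
\item We define a linear program whose restricted solutions leave one allowed coordinate at zero.
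\item We penalize its constraints and add the sensors.
\item We show that a fixed point uses all auxiliary variables.
\item We show that it lies within $K^8\varepsilon$ of the restricted solution. An active sensor would then contradict \eqref{fp}.
\end{itemize}

\noindent{\bf Step 1. The linear program.}
Let the graph have vertex set $[N]$ with $N\ge2$, edge set $E$, and weights $a_{kl}$. For $\sigma\in\{0,1\}^N$, put
\[
 \Psi(\sigma)=2\sum_{kl\in E:\ \sigma_k=\sigma_l}a_{kl}+\sum_k\sigma_k .
\]
Moving one vertex changes $\Psi$ by an odd integer. A move that increases the cut decreases $\Psi$. So a local minimizer of $\Psi$ is a locally maximal cut.

The vector $\bx$ has coordinates $p_{kb}$, for $k\in[N]$ and $b\in\{0,1\}$, and auxiliary coordinates $q_{kl}$, for $kl\in E$. A cut is encoded by $p_{k\sigma_k}=1$ and $p_{k,1-\sigma_k}=0$. Set
\[
 n_0=2N+|E|,\qquad s_0=N+1+|E|,\qquad B=2+2\sum_{kl\in E}a_{kl},\qquad D(\bx)=N-\sum_{k,b}p_{kb}.
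\]
Let $G$ be a large integer, fixed in Step 2. We minimize
\[
 F(\bx)=2B\,D(\bx)+\sum_kp_{k1}+2\sum_{kl\in E}a_{kl}(G-q_{kl})
\]
subject to the following affine functions being nonpositive, for all indices:
\begin{equation}\label{LP}
 -p_{kb},\qquad p_{k0}+p_{k1}-1,\qquad q_{kl}-G,\qquad q_{kl}-G+p_{kb}+p_{lb}-1-D(\bx).
\end{equation}
Let $\chi(\bx)\ge0$ be the largest violation of these constraints.

Call a set $T$ of $s_0$ coordinates \emph{regular} if it contains every $q_{kl}$. Say that it \emph{covers} vertex $k$ if it contains $p_{k0}$ or $p_{k1}$. Restrict the program to $\R^T$ for a regular $T$. For given $\bp$, the optimal auxiliary values are determined by
\[
 G-q_{kl}=\max_b\,\big(p_{kb}+p_{lb}-1-D(\bx)\big)_+ .
\]
Raising one coordinate $p_{kb}$ by $t>0$ then changes $F$ by at most $(-2B+1+4\sum a_{kl})t<0$. So every solution has $p_{k0}+p_{k1}=1$ at each covered vertex. There are two cases.

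\begin{itemize}
\item[(a)] \emph{Some vertex is uncovered.} Then $D\ge1$ and all $q_{kl}$ equal $G$. Each covered vertex puts its whole mass on $p_{k0}$ if this coordinate is in $T$, and on $p_{k1}$ otherwise.
\item[(b)] \emph{Every vertex is covered.} Then $D=0$, and exactly one vertex $k$ has both coordinates in $T$. If a neighbor $l$ of $k$ has $p_{lb}=1$, then $G-q_{kl}=p_{kb}$. So $F$ is affine on the segment between the two available cuts and equals $\Psi$ at its ends. The end values differ, and the solution encodes the better cut.
\end{itemize}
In both cases the solution $\ox$ is unique, with $\overline p_{kb}\in\{0,1\}$ and $\overline q_{kl}\in\{G-1,G\}$. Since $T$ contains $N+1$ of the coordinates $p_{kb}$,
\begin{equation}\label{zero}
 \overline x_i=0\quad\text{for some } i\in T .
\end{equation}

We use Hoffman's bound \cite{Hoffman} in the following form \cite[Theorem 10.5]{Schrijver}. Suppose a feasible system of linear inequalities in at most $n_0$ variables has an integer matrix whose subdeterminants are at most $H\ge1$ in absolute value. Then the distance from any point to the solution set is at most $n_0^2H$ times the largest violation. Let $H$ be Hadamard's bound for the coefficients of \eqref{LP} and $F$. It does not depend on $G$.

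\medskip\noindent{\bf Step 2. The function $\psi$.}
Define
\[
 \Delta_{kb}(\bx)=2\sum_{l:\ kl\in E}a_{kl}(p_{l,1-b}-p_{lb})+1-2b .
\]
At a cut with $\sigma_k=1-b$, this is the decrease of $\Psi$ when $k$ moves to side $b$. At every solution $\ox$ from Step 1 we have $|\Delta_{kb}(\ox)|<B$.

The $M=6N+4|E|+1$ affine functions $c_r-\langle\bd_r,\bx\rangle$ are those in \eqref{LP}, the \emph{objective row} $1+\varepsilon F(\bx)$, and three kinds of sensors:
\begin{equation}\label{sens}
 G-2-q_{kl},\qquad 1-2p_{k0}-2p_{k1},\qquad \zeta\big(\Delta_{kb}(\bx)-B\,D(\bx)-Gp_{kb}\big).
\end{equation}

Choose an integer $K\ge10$ of polynomial bit length that bounds $n_0$, $B$, $n_0^2H$, $\|\nabla F\|$ and all $\|\nabla(\Delta_{kb}-BD)\|$. Require also that $K$ be at least $M$ plus the sum of $\|\bd_r\|^2$ over \eqref{LP} and the first two kinds of sensors. None of these quantities depends on $G$ or $\theta$. Now put
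\begin{equation}\label{par}
 G=\frac{32K^{13}}{\theta},\qquad \varepsilon=\frac1{G^2},\qquad \zeta=\frac1{4K^2G},\qquad \nu=\varepsilon^2 .
\end{equation}
The objective row and the sensors of the third kind have $\|\bd_r\|\le1$. Therefore $\sum_r\|\bd_r\|^2\le K$ and $L_\psi\le5K$. We also record that
\begin{equation}\label{zeta}
 4\zeta^2K^3=\frac{\varepsilon}{4K},\qquad \zeta^2G=\frac{2K^9\varepsilon}{\theta}\le1 .
\end{equation}
From now on, $\bx$ and $T$ satisfy \eqref{fp} with $|T|=s_0$ and $\delta=\nu$.

\medskip\noindent{\bf Step 3. The set $T$ is regular.}
Suppose it is not. The first-kind sensors of the missing auxiliary variables are constant on $\R^T$. Let $\widetilde\psi$ be $\psi$ without those terms.

Define $\widehat\bx\in\R^T$ by $\widehat\bp=0$ and $\widehat q_{kl}=G$ for the auxiliary variables in $T$. It satisfies \eqref{LP}, and $F(\widehat\bx)\le2KG\le1/\varepsilon$. At $\widehat\bx$, the objective row contributes at most $8$ to $\widetilde\psi$, the second-kind sensors at most $2N$, and the ridge term at most $1/2$. All other terms vanish. Strong convexity and $\|\nabla_T\psi(\bx)\|\le\nu$ now give
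\[
 \tfrac12\chi(\bx)^2\le\widetilde\psi(\bx)\le\widetilde\psi(\widehat\bx)+\nu/2\le9+2N\le2K .
\]
So $\chi(\bx)\le K$, and $|p_{kb}|\le3K$ for all $k,b$.

Let $j$ index a missing auxiliary variable. The constraints in \eqref{LP} that involve it are slack at $\bx$, because $G>3K(2N+2)$. The objective row contributes a nonpositive amount to $\partial_j\psi(\bx)$. Hence $\partial_j\psi(\bx)\le-(G-2)$. But $T$ contains some $p_{kb}$, and $\theta(G-2)>3K+\nu$. This contradicts \eqref{fp}.

\medskip\noindent{\bf Step 4. The point $\bx$ is close to $\ox$, and no sensor is active at $\ox$.}
Let $\ox$ be the solution from Step 1 for $T$. Write $d=\|\bx-\ox\|$ and $\chi=\chi(\bx)$. The system on $\R^T$ formed by \eqref{LP} and $F\le F(\ox)$ has $\ox$ as its only solution. Hoffman's bound gives $d\le K\chi+K(F(\bx)-F(\ox))_+$. If $F(\bx)<F(\ox)$, then $d\le K\chi$ and $F(\ox)-F(\bx)\le K^2\chi$. So in all cases
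\begin{equation}\label{sharp}
 F(\bx)-F(\ox)\ge d/K-2K^2\chi .
\end{equation}

Next we list the sensors that are positive at $\ox$. Those of the first kind never are.
\begin{itemize}
\item In case (a), no third-kind sensor is positive, since $D(\ox)\ge1$. A second-kind sensor is positive exactly for an uncovered vertex. It contributes at most $-2$ to the partial derivatives in that vertex's two coordinates, which lie outside $T$.
\item In case (b), no second-kind sensor is positive. The third-kind sensor $(k,b)$ is positive exactly when $\overline p_{kb}=0$ and moving $k$ decreases $\Psi$. Then $p_{kb}$ lies outside $T$, because $\ox$ is the better of the two cuts available in $T$. The gradient of this term at $\ox$ is
\begin{equation}\label{grad}
 \omega_r\zeta^2\Delta_{kb}(\ox)\,\nabla(\Delta_{kb}-BD)\ -\ \omega_r\zeta^2G\,\Delta_{kb}(\ox)\,\be_{kb},
\end{equation}
where $1\le\Delta_{kb}(\ox)<B$. At most $N$ such sensors are positive.
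\end{itemize}

Split $\psi=\psi_1+\psi_2$, where $\psi_1$ consists of the terms from \eqref{LP}. Since $\ox$ is feasible,
\begin{equation}\label{pen}
 \nabla\psi_1(\ox)=0,\qquad \langle\nabla\psi_1(\bx),\bx-\ox\rangle\ge\chi^2 .
\end{equation}
Since $0\le F(\ox)\le4K^2\le1/\varepsilon$, we can write
\[
 \nabla\psi_2(\ox)=\varepsilon'\nabla F+\bh+\bo,\qquad \varepsilon\le\varepsilon'\le8\varepsilon .
\]
Here $\bo$ collects the second-kind sensors and the second summands in \eqref{grad}. The vector $\bh$ collects $\nu\ox$ and the first summands. By the list above, \eqref{zeta} and $\|\ox\|\le KG$,
\begin{equation}\label{h}
 \bo_T=0,\qquad \|\bh\|+\nu\le4\zeta^2K^3+\nu(KG+1)\le\frac{\varepsilon}{2K}.
\end{equation}
Moreover, unless $\ox$ encodes a local minimizer of $\Psi$,
\begin{equation}\label{o}
 |o_j|\ge2K^9\varepsilon/\theta\quad\text{for some } j\notin T .
\end{equation}

The gradient of the convex function $\psi_2$ is monotone. With \eqref{fp} and \eqref{pen}, this gives
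\[
 \nu d\ \ge\ \langle\nabla\psi(\bx),\bx-\ox\rangle\ \ge\ \chi^2+\langle\nabla\psi_2(\ox),\bx-\ox\rangle
 \ \ge\ \chi^2+\varepsilon'\big(F(\bx)-F(\ox)\big)-\|\bh\|d .
\]
Inserting \eqref{sharp} and \eqref{h}, we obtain
\[
 \frac{\varepsilon d}{2K}\le16\varepsilon K^2\chi-\chi^2\le64\varepsilon^2K^4 .
\]
Thus $d\le128K^5\varepsilon\le K^8\varepsilon$, and
\[
 \|\nabla\psi(\bx)-\bo\|\le5Kd+8K\varepsilon+\|\bh\|\le K^9\varepsilon .
\]
Suppose \eqref{o} holds, and take $i$ from \eqref{zero}. Since $\theta\le1$,
\[
 \theta|\partial_j\psi(\bx)|\ge K^9\varepsilon>K^8\varepsilon+\nu\ge|x_i|+\nu ,
\]
contrary to \eqref{fp}. Hence $\ox$ encodes a local minimizer of $\Psi$. As $d<1/2$, rounding $\bx$ recovers it. This proves Proposition~\ref{P-Core}. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem~\ref{T-IHT}.}
For hardness, apply Proposition~\ref{P-Core} with unit weights and stepsize $\theta_0=2^{-n_0^\kappa}/(5K)$. Then $\theta_0\le2^{-n_0^\kappa}/L_\psi$, and \eqref{fp} for any larger stepsize implies \eqref{fp} for $\theta_0$.

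For membership, let the solutions be the sets $T$ of size $s$, with single exchanges as neighbors. The cost of $T$ is the minimum of $\psi$ on $\R^T$, which is the value of a convex QP. If $\bx$ attains it, $i\in T$ and $j\notin T$, then smoothness gives
\begin{equation}\label{swap}
 \psi\Big(\bx-x_i\be_i-\frac{\partial_j\psi(\bx)}{L_\psi}\be_j\Big)\le\psi(\bx)+\frac{L_\psi}2\Big(x_i^2-\frac{\partial_j\psi(\bx)^2}{L_\psi^2}\Big).
\]
So a set with no better neighbor gives a $\theta$-fixed point for every $\theta\le1/L_\psi$. \hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorem~\ref{T-Main} and Corollary~\ref{C-iPAL}}

Membership in PLS follows from Theorem~\ref{T-Exch}. The solutions are the pairs $(T,I)$ with $|T|=s$ and $\Phi(T,I)\le f(\bw^0)$. The cost is $\Phi$, and the neighbor is given by one step of Algorithm~\ref{Alg2}.

For hardness we add a block of features to the function of Proposition~\ref{P-Core}. The block has three roles.
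\begin{itemize}
\item It makes Assumption~\ref{A1} hold.
\item Every point with a small objective value must use all of it.
\item Minimizing over it turns the hard margin constraints into the squared hinge terms of \eqref{psi}.
\end{itemize}

\noindent{\bf Step 1. The instance.}
Take $n_0,s_0,M,K$ from Proposition~\ref{P-Core}, and set
\[
 m=M+1,\qquad P=2(n_0+m),\qquad n=n_0+P,\qquad s=s_0+P .
\]
Apply Gram--Schmidt orthogonalization to the vectors $(j^r)_{j\in[P]}$, $r=0,\dots,M$. This gives orthogonal rational vectors $\bu_0=\one,\bu_1,\dots,\bu_M$. For $r\ge1$, scale $\bu_r$ by a power of two so that $\omega_r:=\|\bu_r\|^{-2}\in[1,4]$.

Let $Q$ be the $m\times P$ matrix with these rows. It is row equivalent to a Vandermonde matrix, so all its $m\times m$ submatrices are nonsingular. Cramer's rule gives, in polynomial time, a rational lower bound $\gamma_Q>0$ for their singular values. Put
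\[
 K'=\big\lceil1+5m(K+9mP)/\gamma_Q^2\big\rceil,\qquad\theta=2^{-n^\kappa}/K' .
\]
Take $\varepsilon,\nu,c_r,\bd_r$ from Proposition~\ref{P-Core} for this $\theta$, and let $\tau=\nu/(16PM\|\bc\|_1)$.

Write $\bw=(\bx,\bv)\in\R^{n_0}\times\R^P$ and index the samples by $0,\dots,M$. Define $C=-A$ by
\[
 (C\bw)_0=\langle\one,\bv\rangle,\qquad
 (C\bw)_r=\langle\bd_r,\bx\rangle+(1-\tau c_r)\langle\one,\bv\rangle+\varepsilon\langle\bu_r,\bv\rangle\quad(r\in[M]).
\]
Finally, set
\[
 \bw^0=\Big(0,\ \frac{\one}{P}+\frac\tau\varepsilon\sum_{r=1}^M\omega_rc_r\bu_r\Big),\qquad \overline f=\frac1{2(P-1)} .
\]
Orthogonality gives $C\bw^0=\one$ and
\begin{equation}\label{start}
 f(\bw^0)=\frac1{2P}+\delta_0,\qquad 0\le\delta_0\le\frac{2\tau^2\|\bc\|^2}{\nu}\le\frac1{128P^2},\qquad
 \overline f>\frac1{2P}+\frac1{2P^2}.
\end{equation}

\noindent{\bf Step 2. The rank assumption and the stepsize.}
The last $P$ columns of $C$ form a matrix $\Lambda Q$. Here $\Lambda$ has diagonal $(1,\varepsilon,\dots,\varepsilon)$, and its only other nonzero entries are $1-\tau c_r\in[0,2]$ in the first column. Hence $\|\Lambda^{-1}\|^2\le5m/\nu$. Any $\lfloor s/2\rfloor\ge n_0+m$ columns of $C$ include $m$ of these last columns. So Assumption~\ref{A1} holds, with
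\[
 \gamma^2\ge\nu\gamma_Q^2/(5m).
\]
The Frobenius norm gives $\|A\|^2\le K+9mP$. Therefore $L\le K'/\nu$, and
\begin{equation}\label{al}
 \alpha_0:=\theta\nu\le2^{-n^\kappa}/L .
\end{equation}
In particular, $\alpha_0$ and $\beta_0=\nu\gamma_Q^2/(10m)$ are admissible stepsizes that the reduction can output.

\medskip\noindent{\bf Step 3. Decoding.}
Let $\lambda\ge1$ and $\alpha\ge\alpha_0$. Suppose $\bw=(\bx,\bv)$ is $(\alpha,\beta)$-stationary and $f(\bw)<\overline f$. Since $\overline f<1$, it has no margin errors, so $\langle\one,\bv\rangle\ge1$. A zero entry in $\bv$ would give $\|\bv\|^2\ge1/(P-1)$, which is impossible. Thus $\|\bx\|_0\le s_0$.

Choose $T\subseteq[n_0]$ of size $s_0$ containing $\supp(\bx)$. Let $U$ consist of $T$ and the $P$ added features. By \eqref{st1} and \eqref{st2}, $\bw$ and its multiplier satisfy the optimality conditions of problem $(U,[m])$ in \eqref{QP}. That problem has a unique solution, and its multiplier is unique because $C_U$ has full row rank. We now write both down.

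Let $\widetilde\bx$ minimize $\psi$ on $\R^T$, and put $t_r=(c_r-\langle\bd_r,\widetilde\bx\rangle)_+$. Define
\[
 z_r=\frac{\tau\omega_rt_r}{\nu},\qquad z_0=\frac1P-\sum_{r=1}^M(1-\tau c_r)z_r,\qquad
 \bw'=\Big(\tau\widetilde\bx,\ \frac\one P+\varepsilon\sum_{r=1}^Mz_r\bu_r\Big).
\]
From $\psi(\widetilde\bx)\le\psi(0)$ we get $t_r\le2\|\bc\|$. The choice of $\tau$ then gives $z_0\ge0$. Direct calculation shows that
\[
 (C\bw')_0=1,\qquad (C\bw')_r=1+\tau\big(\langle\bd_r,\widetilde\bx\rangle-c_r+t_r\big),\qquad
 \bw'-C^\top\bz=\Big(\frac\tau\nu\nabla\psi(\widetilde\bx),\ 0\Big).
\]
The margins are at least $1$, with equality wherever the multiplier is positive, and the last vector vanishes on $U$. So $\bw=\bw'$, and $\bz$ is its multiplier.

Condition \eqref{st1} now gives
\[
 (\alpha/\nu)\,|\partial_j\psi(\widetilde\bx)|\le|\widetilde x_i|\qquad(i\in T,\ j\in[n_0]\setminus T).
\]
Since $\alpha/\nu\ge\theta$, the point $\widetilde\bx=\bx/\tau$ is a $\theta$-fixed point of $\psi$. By Proposition~\ref{P-Core} it rounds to a locally maximal cut. Together with \eqref{al}, this proves Theorem~\ref{T-Main}. \hfill$\blacksquare$

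\medskip\noindent{\bf Proof of Corollary~\ref{C-iPAL}.}
Let $\mathcal L_\rho$ be the augmented Lagrangian for the constraint $A\bw+\one=\bxi$, and put
\[
 \mathcal M_k=\mathcal L_\rho(\bw^k,\bxi^k,\bz^k)+\frac\eta2\|\bw^k-\bw^{k-1}\|^2 .
\]
The parameter setup of \cite{ZXQ} has $\eta\le\mu$ and $\rho\ge2/\gamma^2$. We use the following facts from \cite[Proposition 5, Theorem 6, Corollary 13]{ZXQ}. The iterates converge to a point $\bw^*$ that is stationary for the stepsizes in use, and $(\mathcal M_k)_{k\ge1}$ is nonincreasing with limit $f(\bw^*)$. It therefore suffices to show that $\mathcal M_1<\overline f$.

Let $\br=A\bw^1+\one-\bxi^1$, so that $\bz^1=\rho\br$. The descent test in the first primal step of iPAL reads
\[
 \tfrac12\|\bw^1\|^2+\lambda J(\bxi^1)+\tfrac\rho2\|\br\|^2+\tfrac\mu2\|\bw^1-\bw^0\|^2\le f(\bw^0).
\]
Hence $\mathcal M_1\le f(\bw^0)+\rho\|\br\|^2$. Also $\bxi^1\le0$, because $f(\bw^0)<\lambda$. Sample $0$ then gives $\langle\one,\bv^1\rangle\ge1-\|\br\|$, and so $\frac12\|\bw^1\|^2\ge\frac1{2P}-\|\br\|/P$. Consequently
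\[
 \frac\rho2\|\br\|^2\le\delta_0+\frac{\|\br\|}P\le\delta_0+\frac\rho4\|\br\|^2+\frac1{\rho P^2}.
\]
On the added features, row $1$ of $C$ minus $(1-\tau c_1)$ times row $0$ equals $\varepsilon\bu_1$. Since $P\ge\lfloor s/2\rfloor$, this shows $\gamma\le\varepsilon\le1/4$, and so $\rho\ge16$. By \eqref{start},
\[
 \mathcal M_1\le\frac1{2P}+5\delta_0+\frac4{\rho P^2}<\frac1{2P}+\frac1{2P^2}<\overline f .
\]
Theorem~\ref{T-Main} now applies to $\bw^*$. \hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
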